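\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Lw}{\mathbf{L}^{2,-\beta}_{\mathcal{F}}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hx}{\widehat{x}}

\begin{document}

\begin{center}
\LARGE A Short Proof of the Sufficient Stochastic Maximum Principle\\
for the Discounted Control Problem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.} {\small A short proof is given of the sufficient maximum principle of Maslowski and Veverka for discounted control of a diffusion on an infinite horizon. The control domain is convex and bounded, the drift is one-sided Lipschitz with constant $\mu_1$, and the diffusion coefficient is Lipschitz with constant $L$. The payoffs are finite, the Hamiltonian is concave, and the adjoint pair is square integrable with the discount weight $e^{-\beta t}$. Two controls are compared path by path on the whole half-line, so that one maximal estimate for the state is the only a priori estimate needed. The proof works for $\beta>\max\{0,2\mu_1+L^2\}$, which contains the original range. An example shows that the conclusion can fail when $0<\beta<2\mu_1+L^2$.}

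\section{\textbf{Introduction}}

\noindent This paper concerns the maximization of the expected discounted payoff of a controlled diffusion over an infinite time horizon. A sufficient maximum principle says that a control is optimal if it maximizes a concave Hamiltonian along a suitable solution of the adjoint equation. The deterministic result goes back to Mangasarian \cite{mangasarian} and the stochastic duality behind it to Bismut \cite{bismut}. A finite horizon version for jump diffusions is due to Framstad, \O ksendal and Sulem \cite{fos}.\\

\noindent On an infinite horizon one must also control a boundary term at infinity. Haadem, \O ksendal and Proske \cite[Theorem 4.1]{hop} do so by assumption. For every competing control they require a transversality condition, square integrability of the stochastic integrands and integrability of the Hamiltonian. Maslowski and Veverka \cite[Theorem 4]{mv} gave instead conditions on the coefficients and on the discount factor, which allow a non-Lipschitz drift. Theirs is the theorem proved here. Necessary conditions for such systems were later obtained by Orrieri and Veverka \cite{ov}. Ding, Li, Lv and Zhang \cite[Theorem 4.1]{dllz} proved a sufficient principle with regime switching and unbounded controls, for Lipschitz coefficients.\\

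\noindent The proofs in \cite{mv} and \cite{dllz} are the closest to ours, and both work in the mean. They write the difference of two payoffs in terms of the Hamiltonian and take expectations in It\^o's product formula on $[0,T]$. They then let $T\to+\infty$, using the mean square asymptotics of both the state and the adjoint process. The expectation on $[0,T]$ needs a justification, which is not spelled out in \cite{mv}: the stochastic integral is a priori only a local martingale, and the drift contains $b$ and $\nabla_x b$, whose size is subject to no growth bound. In \cite{dllz} the argument is supported by a priori estimates for the backward equation (Lemmas 3.3 and 3.4 there), and the concavity step uses Clarke's generalized gradient.\\

\noindent We keep the product formula and simplify the rest in two ways. First, we let $T\to+\infty$ on each path and take the expectation only in the last line. The Hamiltonian terms are discarded by their sign before their integrability becomes a question. Second, a single Cauchy--Schwarz bound, (\ref{eq:SR}) below, disposes of both the boundary term and the stochastic integral. It puts a supremum on the state and a time integral on the adjoint pair. Consequently no estimate for the backward equation, no mean square asymptotics and no transversality condition in the mean are needed. The preparation consists of two short lemmas, and from outside we use only It\^o's formula and two textbook martingale inequalities.\\

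\noindent The individual devices have precedents. Almost sure bounds on a payoff by a term of mean zero underlie the pathwise approach of Davis and Burstein \cite{db} and Rogers \cite{rogers}, and the limit in $T$ is also taken inside the expectation in \cite{hop}. Bounding a quadratic variation by a supremum times an integral is routine for backward equations \cite{epq}. Lemma \ref{l:max} gives up some integrability to gain a supremum, as in the stochastic Gronwall inequalities \cite{scheutzow,hhm}. Lemma \ref{l:support} is a form of the envelope theorem of Benveniste and Scheinkman \cite{bs}; see also \cite[Corollary 3]{ms}. The constant $2\mu_1+L^2$ appears in the Lipschitz setting of \cite{dllz}.\\

\noindent Section 2 sets up the problem. Section 3 lists the hypotheses and gives the estimate for the state. The maximum principle is proved in Section 4. The example in Section 5 shows why the discount factor and the class of adjoint processes must be restricted.

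\section{Formulation of the problem}

\subsection{Preliminaries}
Let $W$ be a $d$-dimensional Wiener process on $(\Omega,\mathcal F,\PP)$, with augmented natural filtration $(\mathcal F_t)_{t\ge0}$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of vectors and matrices, a prime for transposition, and $[N]$ for the quadratic variation of $N$. A discount factor $\beta>0$ is fixed throughout. The space $\Lw$ consists of the progressive vector- or matrix-valued processes $v$ with
\[
\E\int_0^{+\infty}e^{-\beta t}\|v_t\|^2dt<+\infty .
\]
We use two classical facts, see \cite[Chapter II, \S1 and Chapter IV, \S4]{ry}.

\begin{description}
\item[(A)] (Maximal inequality) A nonnegative It\^o process $A$ with nonpositive drift and deterministic $A_0$ is a supermartingale, and $\PP(\sup_{t\ge0}A_t>r)\le A_0/r$ for all $r>0$.
\item[(B)] (Davis inequality) A continuous local martingale $N$ with $N_0=0$ satisfies $\E\sup_{t\ge0}|N_t|\le C\,\E\big([N]_\infty^{1/2}\big)$ with a universal constant $C$. Hence, if the right side is finite, $N$ is a uniformly integrable martingale and converges a.s. to a limit $N_\infty$ with $\E N_\infty=0$.
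\end{description}

\subsection{Discounted control problem}
As in \cite[Section 3]{mv}, the control domain $U\subset\R^k$ is convex and bounded. The set $\Uad$ of admissible controls consists of all progressive $U$-valued processes. Let $b$, $\sigma$, $f$ be Borel maps from $\R^n\times U$ to $\R^n$, $\R^{n\times d}$ and $\R$, respectively. The state associated with $u(\cdot)\in\Uad$ is the continuous adapted solution of
\begin{equation}\label{eq:sde}
dX_t=b(X_t,u_t)dt+\sigma(X_t,u_t)dW_t,\qquad X_0=x_0\in\R^n .
\end{equation}
The discounted control problem (DCP) is to maximize over $\Uad$ the functional
\begin{equation}\label{eq:J}
J(u(\cdot))=\E\int_0^{+\infty}e^{-\beta t}f(X_t,u_t)dt .
\end{equation}
As in \cite{mv}, convergence of $J$ is part of the formulation: for every admissible control, the time integral converges a.s. and is an integrable random variable.

The Hamiltonian is
\begin{equation}\label{eq:H}
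\Ham(x,u,y,z)=\langle b(x,u),y\rangle+Tr(\sigma(x,u)'z)+f(x,u)-\beta\langle x,y\rangle ,
\end{equation}
and the adjoint backward equation (BSDE) of a pair $(X,u)$ is
\begin{equation}\label{eq:bsde}
-dY_t=\nabla_x\Ham(X_t,u_t,Y_t,Z_t)dt-Z_tdW_t,\qquad t\ge0 .
\end{equation}
It has no terminal condition. Its place is taken by the requirement $(Y,Z)\in\Lw$, which is the solution class of \cite[Corollary 3]{mv}.

\section{The controlled state on infinite time horizon}

\noindent We work under the first four hypotheses of \cite{mv}. The inequalities are required for all $x_1,x_2\in\R^n$ and $u\in U$.

\begin{description}
\item[(H1)] The maps $b$ and $\sigma$ extend continuously to $\R^n\times\overline U$.
\item[(H2)] $\langle x_1-x_2,b(x_1,u)-b(x_2,u)\rangle\le\mu_1|x_1-x_2|^2$, with a constant $\mu_1\in\R$.
\item[(H3)] $\|\sigma(x_1,u)-\sigma(x_2,u)\|\le L|x_1-x_2|$, with a constant $L\ge0$.
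\item[(H4)] For each $u\in U$, the maps $b(\cdot,u)$, $\sigma(\cdot,u)$ and $f(\cdot,u)$ are of class $C^1$.
\end{description}

\noindent Unique solvability of (\ref{eq:sde}) under (H1)--(H3) is classical. The arguments below do not rely on it, since they apply to any solution.

\begin{lemma}[Maximal estimate]\label{l:max}
Assume (H1)--(H3) and $\beta>\max\{0,2\mu_1+L^2\}$. Then for every $u(\cdot)\in\Uad$ with state $X$,
\[
\E\sup_{t\ge0}e^{-\beta t}\big(|X_t|^2+\|\sigma(X_t,u_t)\|^2\big)<+\infty .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Let $K$ bound $|b(0,\cdot)|$ and $\|\sigma(0,\cdot)\|$ on the compact set $\overline U$. By (H2) and (H3),
\begin{equation}\label{eq:growth}
\langle x,b(x,u)\rangle\le\mu_1|x|^2+K|x|,\qquad \|\sigma(x,u)\|\le L|x|+K .
\end{equation}
Choose $p>1$ with $2\mu_1+(2p-1)L^2<\beta$. Comparing the coefficients of $|x|^2$, we find $c\ge1$ such that
\begin{equation}\label{eq:lyap}
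2\langle x,b(x,u)\rangle+(2p-1)\|\sigma(x,u)\|^2\le\beta(c+|x|^2)\quad\text{on }\R^n\times U .
\end{equation}
Put $V_t=e^{-\beta t}(c+|X_t|^2)$, and write $b_t,\sigma_t$ for the coefficients at $(X_t,u_t)$. By It\^o's formula, $V^p$ has drift
\[
pV_t^{p-1}e^{-\beta t}\Big(2\langle X_t,b_t\rangle+\|\sigma_t\|^2+2(p-1)\frac{|\sigma_t'X_t|^2}{c+|X_t|^2}-\beta(c+|X_t|^2)\Big).
\]
The fraction is at most $\|\sigma_t\|^2$, so the drift is nonpositive by (\ref{eq:lyap}). Now (A) gives $\PP(\sup_tV_t>r)\le(V_0/r)^p$, and hence $\E\sup_tV_t<+\infty$ because $p>1$. The bound on $\sigma$ in (\ref{eq:growth}) completes the proof.
\end{proof}

\begin{remark}
A related estimate with the supremum inside the expectation is mentioned in \cite[Remark 1]{mv}, for a larger $\beta$ that depends on the Burkholder--Davis--Gundy constant. The power $p$ avoids this loss. In the range $\beta>2\mu_1+2L^2$ of \cite{mv} one may take $p=3/2$.
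\end{remark}

\section{Sufficient stochastic maximum principle for the DCP}

\noindent Concavity enters through the following inequality. It needs no derivative in $u$, and the maximizer may lie on the boundary of $U$.

\begin{lemma}[Supporting plane]\label{l:support}
Let $h:\R^n\times U\to\R$ be concave. Suppose that $\hu$ maximizes $h(\hx,\cdot)$ over $U$ and that $h(\cdot,\hu)$ is differentiable at $\hx$. Then
\[
h(x,u)-h(\hx,\hu)\le\langle\nabla_xh(\hx,\hu),x-\hx\rangle\quad\text{for all }(x,u)\in\R^n\times U .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Let $\varepsilon>0$. The convex combination of $(\hx-\varepsilon(x-\hx),\hu)$ and $(x,u)$ with weights $\frac1{1+\varepsilon}$ and $\frac\varepsilon{1+\varepsilon}$ lies in $\{\hx\}\times U$. By concavity and maximality,
\[
h(\hx-\varepsilon(x-\hx),\hu)+\varepsilon h(x,u)\le(1+\varepsilon)h(\hx,\hu).
\]
Subtract $h(\hx,\hu)$, divide by $\varepsilon$ and let $\varepsilon\to0$.
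\end{proof}

\begin{theorem}[Sufficient stochastic maximum principle]\label{thm:main}
In the setting of Section 2, assume (H1)--(H4) and $\beta>\max\{0,2\mu_1+L^2\}$. Let $\hu(\cdot)\in\Uad$ have state $\hX$, and let $(\hY,\hZ)\in\Lw$ solve the BSDE (\ref{eq:bsde}) of $(\hX,\hu)$. Suppose that, $\PP\otimes dt$-a.e.,
\begin{enumerate}
\item $\hu_t$ maximizes $u\mapsto\Ham(\hX_t,u,\hY_t,\hZ_t)$ over $U$,
\item $(x,u)\mapsto\Ham(x,u,\hY_t,\hZ_t)$ is concave.
\end{enumerate}
Then $J(u(\cdot))\le J(\hu(\cdot))$ for every $u(\cdot)\in\Uad$.
\end{theorem}

\begin{proof}[\bf Proof]
Let $u(\cdot)\in\Uad$ have state $X$. Write $\Delta X_t=X_t-\hX_t$ and $\Delta g_t=g(X_t,u_t)-g(\hX_t,\hu_t)$ for $g=b,\sigma,f$. By (\ref{eq:H}), Lemma \ref{l:support} applied to $h=\Ham(\cdot,\cdot,\hY_t,\hZ_t)$ says that, $\PP\otimes dt$-a.e.,
\[
\langle\Delta b_t,\hY_t\rangle+Tr(\Delta\sigma_t'\hZ_t)-\beta\langle\Delta X_t,\hY_t\rangle
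-\langle\Delta X_t,\nabla_x\Ham(\hX_t,\hu_t,\hY_t,\hZ_t)\rangle\le-\Delta f_t .
\]
By It\^o's formula, $e^{-\beta t}$ times the left side is the drift of $Q_t=e^{-\beta t}\langle\Delta X_t,\hY_t\rangle$. Since $Q_0=0$, we have a.s., for all $T\ge0$,
\begin{equation}\label{eq:path}
\int_0^Te^{-\beta t}\Delta f_t\,dt+Q_T\le N_T:=\int_0^Te^{-\beta t}\langle\Delta\sigma_t'\hY_t+\hZ_t'\Delta X_t,dW_t\rangle .
\end{equation}
The random variables
\[
S=\sup_{t\ge0}e^{-\beta t}\big(|\Delta X_t|^2+\|\Delta\sigma_t\|^2\big),\qquad
R=\int_0^{+\infty}e^{-\beta t}\big(|\hY_t|^2+\|\hZ_t\|^2\big)dt
\]
are integrable, the first by Lemma \ref{l:max} and the second by hypothesis. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:SR}
\max\Big\{\int_0^{+\infty}Q_t^2\,dt,\ [N]_\infty\Big\}\le SR .
\end{equation}
As $SR$ is a.s. finite, $\liminf_{T\to+\infty}|Q_T|=0$ a.s. As $\sqrt{SR}\le S+R$ is integrable, (B) shows that $N_T$ converges a.s. to a limit $N_\infty$ of mean zero. Letting $T\to+\infty$ in (\ref{eq:path}) on each path, we obtain
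\[
\int_0^{+\infty}e^{-\beta t}\Delta f_t\,dt\le N_\infty\quad\text{a.s.}
\]
Taking expectations gives $J(u(\cdot))-J(\hu(\cdot))\le0$.
\end{proof}

\begin{remark}[The original statement]\label{r:orig}
Theorem 4 of \cite{mv} has the same conditions (1), (2) and the same conclusion. Besides (H1)--(H4), it assumes the bounds $\langle y,\nabla_xb\,y\rangle\le\mu_2|y|^2$ and $\sum_i\|\nabla_x\sigma^i\|\le M$, called (H5) and (H6) there, where $\sigma^i$ are the columns of $\sigma$. It also assumes $\nabla_xf(X,u)\in\Lw$ for all admissible pairs, and
\[
\beta>\max\{2\mu_1+2L^2,\ 2\mu_2+2M^2\}.
\]
It is therefore a special case of Theorem \ref{thm:main}. The additional assumptions serve in \cite{mv} to solve (\ref{eq:bsde}) in $\Lw$ by a result of Peng and Shi \cite{ps}. In the maximum principle itself, there as here, the adjoint pair is given.
\end{remark}

\begin{remark}[Domains and time dependence]
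Suppose that all states stay in an open convex set $G$, such as the half-line used for the logistic equation in \cite{mv}. Then (H1)--(H4) and (2) are needed only for $x\in G$: use $X_t-x_0$ in place of $X_t$ in the definition of $V$, define $K$ at $x_0$, and take $\varepsilon$ small in Lemma \ref{l:support}. The proof is also unchanged for coefficients depending measurably on time, provided that (\ref{eq:growth}) holds uniformly in $t$.
\end{remark}

\section{Example}

\noindent Let $n=d=k=1$, $U=[-1,1]$, $\mu\in\R$, $L>0$, and consider
\[
dX_t=(\mu X_t+u_t)dt+LX_tdW_t,\qquad J(u(\cdot))=-\frac12\,\E\int_0^{+\infty}e^{-\beta t}u_t^2\,dt .
\]
Hypotheses (H1)--(H6) hold with $\mu_1=\mu_2=\mu$ and $M=L$, and $\nabla_xf=0$. The Hamiltonian
\[
\Ham(x,u,y,z)=\big((\mu-\beta)y+Lz\big)x+uy-\tfrac12u^2
\]
is concave in $(x,u)$. The BSDE $-dY_t=((\mu-\beta)Y_t+LZ_t)dt-Z_tdW_t$ is solved by
\[
\hY_t=\exp\big((\beta-\mu-\tfrac32L^2)t+LW_t\big),\qquad \hZ_t=L\hY_t .
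\]
The control $\hu_t=\min\{\hY_t,1\}$ satisfies (1) and (2). It is not optimal, because $J(\hu(\cdot))<0=J(0)$. Moreover,
\[
e^{-\beta t}\,\E\hY_t^2=e^{(\beta-2\mu-L^2)t}.
\]

If $0<\beta<2\mu+L^2$, then $(\hY,\hZ)\in\Lw$, and the bound on $\beta$ is the only hypothesis of Theorem \ref{thm:main} that fails. So the constant $2\mu_1+L^2$ cannot be lowered. We make no claim about the case $\beta=2\mu_1+L^2$.

If $\beta>\max\{0,2\mu+2L^2\}$, then all the assumptions listed in Remark \ref{r:orig} hold, but $(\hY,\hZ)\notin\Lw$. So in \cite[Theorem 4]{mv}, too, a solution of the BSDE must mean a solution in $\Lw$, which is how the proof there uses it.

\end{document}
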